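# Generating Projections That Beat Random Ones Is as Hard as Solving Linear Programming Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far a network of small depth can be guaranteed to reduce the dimensionality of linear programming problems (LPs). A Gaussian projection from $N$ to $K$ variables nearly preserves the optimal value of every LP whose margin exceeds $\gamma=\sqrt{1/K-1/N}$ by more than a logarithmic factor. We prove that, for every $K<N$, improving this threshold with instance-specific projections is as hard as solving LPs. Suppose that, for every distribution on LPs with margin $N^{-\eta}\gamma$, some network of polylogarithmic depth reliably retains a positive objective value. Then all LPs can be solved exactly in polylogarithmic depth, and so can every problem in P. Here $\eta>0$ is arbitrarily small, and the architecture and training method are unrestricted. The same conclusion follows if the loss $1-K/N$ of uniform column sampling on packing LPs is improved by a factor $N^\eta$. Without a margin assumption, removing even one dimension is in NC only if P = NC.

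## 1. Introduction

A projection method restricts the $N$ variables of an LP to a $K$-dimensional subspace and passes the smaller problem to a solver. The subspace can be random (Vu et al., 2018; Akchen & Mišić, 2024) or learned and shared across instances (Sakaue & Oki, 2024). Iwata & Sakaue (2025) compute it from each instance with a neural network of a few layers. In their experiments, the generated projections outperform both random projections and directly predicted solutions. They take this as evidence that a good subspace is easier to find than a good solution.

Their theory bounds the gap between training and test performance. It leaves open how well the best network can perform, and hence whether learning can always extend the range of LPs that random projections handle.

We show that it cannot, unless all polynomial-time computation can be done in polylogarithmic depth. The relevant quantity is the margin of an LP, a scale-free measure of the thickness of its feasible region. Above a threshold, a projection that ignores the instance is nearly optimal. Slightly below it, no generator of polylogarithmic depth can guarantee any positive objective value. Table 1 gives the resulting exponents.

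*Table 1. Reduced dimensions for LPs with $O(N)$ constraints and margin $N^{-\alpha}$, for any small constant $\epsilon>0$. The last column assumes that P does not have circuits of polylogarithmic depth.*

| Margin exponent | Gaussian projection is nearly optimal | No shallow generator guarantees a positive value |
|---|---|---|
| $0<\alpha<1/2$ | $K=N^{2\alpha+\epsilon}$ | $K=N^{2\alpha-\epsilon}$ |
| $1/2<\alpha<1$ | $K=N-N^{2-2\alpha-\epsilon}$ | $K=N-N^{2-2\alpha+\epsilon}$ |
| $\alpha>1$ | $K=N$ | $K=N-1$ |

Counting dimensions cannot prove this, because every LP has a perfect projection with $K=1$. The known hardness of solving LPs does not suffice either. When an LP encodes a circuit, the variables for the first gates are easy to compute, so a generator can eliminate them. Repeating such small eliminations takes too many sequential rounds.

We therefore feed the output of the circuit back into the LP, so that it displaces even the easy variables. The generator is run in parallel on several such LPs, and linear algebra cancels the unknown intermediate values. What remains rules out almost all possible outputs of the circuit.

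Our contributions are the following: 1) We prove that the margin threshold of Gaussian projection is optimal among shallow generators, up to a factor $N^\eta$, for every $K<N$. 2) We prove the corresponding result for column sampling on packing LPs. 3) We prove that removing a single dimension is P-complete under NC Turing reductions.

## 2. Related Work

Guarantees for random projections and aggregations are given by Vu et al. (2018), D'Ambrosio et al. (2020), Akchen & Mišić (2024), and Dey & Xu (2026). Vu et al. (2026) also prove lower bounds on the loss of a Gaussian subspace, which is independent of the instance. Larsen & Nelson (2017) show that the Johnson–Lindenstrauss lemma is optimal because better embeddings do not exist. In our setting better projections do exist, and the obstacle is computing them.

Sakaue & Oki (2024), Iwata & Sakaue (2025), and Iwata & Futami (2025) prove generalization bounds for learned projections. Ye et al. (2026) and Ye & Bennouna (2026) study the smallest subspace that preserves the optimizers of a whole family of objectives, which is NP-hard to compute. To our knowledge, no lower bound was known for generators that read the instance and may return any proper subspace.

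Solving LPs is P-complete (Dobkin et al., 1979; Khachiyan, 1979). This remains true for approximation (Serna, 1991) and for exact solution of packing LPs (Trevisan & Xhafa, 1998). These results correspond to $K=1$. Packing LPs can be solved to constant accuracy in polylogarithmic depth (Luby & Nisan, 1993; Diakonikolas & Kornowski, 2026).

Two of our tools adapt known ideas. Lemma 4.1 follows work on recovering a solution from short lists of candidates (Cai & Hemachandra, 1989; Sivakumar, 1999). Lemma 4.2(a) is an LP version of the arithmetization used in interactive proofs (Lund et al., 1992; Feige & Kilian, 1997; Goldwasser et al., 2015); Kalai et al. (2016) use related proof systems for LP hardness. The new step is the passage from solutions to arbitrary subspaces in Lemmas 4.3–4.5.

## 3. Preliminaries

An instance $\pi=(\mathbf c,\mathbf A,\mathbf b)$ asks to maximize $\mathbf c^\top\mathbf x$ subject to $\mathbf{Ax}\le\mathbf b$, with $N$ variables and $M$ constraints. We assume that $\mathbf 0$ is feasible and $0<\mathrm{OPT}(\pi)<\infty$. The *objective ratio* of $\mathbf P\in\mathbb R^{N\times K}$ is

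$$\rho(\mathbf P,\pi)=\max\{\mathbf c^\top\mathbf{Py}\mid\mathbf{APy}\le\mathbf b\}/\mathrm{OPT}(\pi)\in[0,1].$$

A *packing LP* has the constraints $\mathbf x\ge\mathbf 0$, and all its other parameters are nonnegative.

An LP has *margin* at least $\mu$ if, for some $\Delta>0$, it has an optimal solution $\mathbf x^*$ and a point $\mathbf x^\circ$ with the following properties. Both have Euclidean norm at most $\Delta$, and every point within distance $\mu\Delta$ of $\mathbf x^\circ$ is feasible with a nonnegative objective value. Throughout, $1\le K<N$ and

$$\gamma=\sqrt{1/K-1/N}.$$

The following baselines are standard. Part (a) is the usual margin argument (Arriaga & Vempala, 2006), stated so that it also covers $K$ close to $N$. All proofs are in Appendix A.

**Proposition 3.1.** *(a) If $\pi$ has margin at least $\mu$ and $\mathbf P$ has independent standard Gaussian entries, then $\rho(\mathbf P,\pi)\ge1-O(\gamma\log(MN)/\mu)$ with probability at least $1-1/N$.*

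*(b) If $\pi$ is a packing LP and $\mathbf P$ selects $K$ distinct variables uniformly, then $\mathbb E\,\rho(\mathbf P,\pi)\ge K/N$.*

## 4. Proposed Reduction

We show how to evaluate a circuit using only projections of suitable LPs. No LP solver is called.

### 4.1. Problem Formulation

A *NAND program* is a sequence of gates, each of which is the constant 0 or the NAND of two distinct earlier gates. Evaluating it is the P-complete circuit value problem (Ladner, 1975). If $\tau$ distinct gates are marked as outputs, their values form the *label* $o\in\{0,1\}^\tau$. Depth always refers to Boolean circuits of fan-in two. It is enough to rule out most labels.

**Lemma 4.1.** *Let $S$ be large, $\tau\le\sqrt S$, and $T=2^\tau$. Suppose a procedure of depth $D$ maps every NAND program with at most $S^2$ gates and $\tau$ outputs to a list of at most $T/(4S)$ strings that contains its label. Then NAND programs with $S$ gates can be evaluated in depth $(D+1)(\tau\log S)^{O(1)}$, using $(ST)^{O(1)}$ calls and additional gates.*

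Fix $N$, $K$, and powers of two $\kappa\ge n$. Assume that $n^{10}\le N\le n^{C_1}$ for a constant $C_1$, and that $n$ is sufficiently large in terms of $C_1$. Put

$$k=\min\{N-K,\;K+2n\},\qquad N'=K+k,\qquad\theta=k/N',\qquad R=\lceil2n/k\rceil.$$

Then $n+2\le N'\le N$, $R\le 2n$, and

$$\theta\ge\tfrac12(1-K/N),\qquad N'\le4nK,\qquad\theta/N'\ge\gamma^2/(8n).\tag{1}$$

Let $\delta$ be the power of two with $\sqrt\theta/(2\kappa^4)<\delta\le\sqrt\theta/\kappa^4$.

We read a label as a pair $o=(o',o'')$ of polynomials of degree at most three over binary fields. The first field has $2n^2$ elements, and the second is the smallest with at least $2nN$ elements. Thus $\tau=O(\log N)$, and $o'$ has $16n^8$ possible values. Evaluate each polynomial at distinct points and convert the first bit of each value into a sign. This gives vectors

$$\boldsymbol\phi_r(o')\in\{\pm1\}^n,\qquad\boldsymbol\psi_r(o'')\in\{\pm1\}^{N'-n-1},\qquad r=1,\dots,R.$$

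For a uniform label, all these signs are uniform and four-wise independent. Each sign is the parity of a fixed set of label bits. We also split the bits of $o''$ into $B=O(C_1)$ blocks of at most $\frac12\log_2n$ bits.

### 4.2. Instances

A *$\kappa$-stable system for $o$* is a system $\mathbf{Gx}\le\mathbf g$ with $n$ variables and at most $3n$ rows. The entries of $\mathbf G$ lie in $\{0,\pm1\}$, and those of $\mathbf g$ are integers in $[-n,n]$. The system has a solution $\mathbf z\in\{0,1\}^n$ such that, for all $\mathbf x$ and $\varepsilon\ge0$,

$$\mathbf{Gx}\le\mathbf g+\varepsilon\mathbf 1\quad\Longrightarrow\quad\|\mathbf x-\mathbf z\|_\infty\le\kappa\varepsilon.\tag{2}$$

In known positions, $\mathbf z$ contains the bits of $o$ and a one-hot encoding of each block of $o''$.

**Lemma 4.2.** *Given a NAND program with $S'$ gates and label $o$, the following can be computed in size $n^{O(1)}$ and depth $(\log n)^{O(1)}$:*

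*(a) an $n$-stable system for $o$, if $n\ge2^{C_0\log^2S'}$, where $C_0$ is an absolute constant;*

*(b) a $4^n$-stable system for $o$, if $n\ge10S'$.*

The reduction knows $(\mathbf G,\mathbf g)$, but not $\mathbf z$ or $o$. We now move the solution from $\mathbf z$ to

$$\bar{\mathbf x}=\mathbf z+\delta\boldsymbol\phi_r(o').$$

For a bit string $\sigma$, let $\mathrm{ham}_\sigma(\mathbf y)=\sum_{j:\sigma_j=0}y_j+\sum_{j:\sigma_j=1}(1-y_j)$. This affine function is the Hamming distance to $\sigma$ on Boolean vectors. Let $\mathbf x_{\rm lab}$ denote the coordinates in which $\mathbf z$ stores $o'$. Define $Q_r(\varepsilon)$ by imposing, for every possible value $\sigma$ of $o'$,

$$\mathbf{Gx}^\sigma-\mathbf g\le\Big(\varepsilon+\frac{\mathrm{ham}_\sigma(\mathbf x^\sigma_{\rm lab})}{2\kappa^2}\Big)\mathbf 1,\qquad\text{where }\mathbf x^\sigma=\mathbf x-\delta\boldsymbol\phi_r(\sigma).\tag{3}$$

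The Hamming term relaxes the constraints of every wrong $\sigma$, so only the true label determines the displacement.

**Lemma 4.3.** *For $\varepsilon\ge0$, every $\mathbf x\in Q_r(\varepsilon)$ satisfies $\|\mathbf x-\bar{\mathbf x}\|_\infty\le2\kappa\varepsilon$. For $0\le\varepsilon\le\delta$, every $\mathbf x$ with $\|\mathbf x-\bar{\mathbf x}\|_\infty\le\varepsilon/(2\kappa)$ lies in $Q_r(\varepsilon)$.*

Next we add variables $\mathbf w\in\mathbb R^{N'-n-1}$ that follow $\boldsymbol\psi_r(o'')$. Write $\psi_i$ for the $i$th entry of this vector. Since it is a parity, $\psi_i=(-1)^{\ell_1(\mathbf z)+\dots+\ell_B(\mathbf z)}$, where $\ell_b$ sums a known subset of the one-hot coordinates of block $b$. With $\boldsymbol\ell=(\ell_1,\dots,\ell_B)$, define

$$f_i^+(\mathbf x)=\min_{\omega\in\{0,1\}^B}\big[(-1)^{|\omega|}+2\,\mathrm{ham}_\omega(\boldsymbol\ell(\mathbf x))\big],\qquad f_i^-(\mathbf x)=\max_{\omega\in\{0,1\}^B}\big[(-1)^{|\omega|}-2\,\mathrm{ham}_\omega(\boldsymbol\ell(\mathbf x))\big].$$

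Both functions equal $\psi_i$ at $\mathbf z$. Their affine pieces have linear coefficients in $\{0,\pm2\}$, so both are $2\kappa$-Lipschitz in $\|\cdot\|_\infty$. The remaining variables $\mathbf v\in\mathbb R^{N-N'}$ are padding.

**Cone instance.** Let $\mathcal Q_r$ be the polytope of all $(\mathbf x,\mathbf w,\mathbf v)$ with

$$\mathbf x\in Q_r(\delta/\kappa^2),\qquad f_i^-(\mathbf x)-5\kappa\delta\le w_i\le f_i^+(\mathbf x)+5\kappa\delta\ \text{ for all }i,\qquad\|\mathbf v\|_\infty\le1.$$

The $r$th cone instance maximizes $t$ subject to $0\le t\le1$ and $(\mathbf x,\mathbf w,\mathbf v)\in t\mathcal Q_r$. That is, the constant term of each inequality of $\mathcal Q_r$ is multiplied by $t$.

**Packing instance.** The variables are $\hat x_0,\dots,\hat x_n,\hat{\mathbf w},\mathbf v$, all nonnegative. Abbreviate $x_j=\hat x_j-1$ for $j\ge1$, $w_i=\hat w_i-2$, and $s=3n-\sum_{j=0}^n\hat x_j$. The $r$th packing instance maximizes $11\kappa^2N'\sum_{j=0}^n\hat x_j+\sum_i\hat w_i$ subject to

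$$s\ge0,\qquad\mathbf x\in Q_r(2s),\qquad w_i\le f_i^+(\mathbf x)+2s\ \text{ for all }i,\qquad\mathbf v\le\mathbf 1.$$

Call $\mathbf P\in\mathbb R^{N\times K}$ *successful* if its objective ratio is positive for a cone instance, or at least $1-\theta/\kappa^8$ for a packing instance. Intersect $\operatorname{Im}\mathbf P$ with the hyperplane $t=1$ or $s=0$, respectively, and map each point to $(\mathbf x/\delta,\mathbf w)$. Denote the result by $\mathcal A(\mathbf P)\subseteq\mathbb R^{N'-1}$. Neither hyperplane contains the origin. Hence $\mathcal A(\mathbf P)$ is empty or an affine subspace of dimension at most $K-1$, that is, of codimension at least $k$.

**Lemma 4.4.** *(a) The cone instance has margin at least $\gamma/\kappa^8$, and the packing instance is a packing LP. Both have $N$ variables and $O(2^BN)$ constraints. If $\kappa=n$, their parameters can be taken to be integers of absolute value at most $N^2$.*

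*(b) If $\mathbf P$ is successful for the $r$th instance of either kind, then $\mathcal A(\mathbf P)$ contains a point at squared Euclidean distance at most $k/8$ from $(\mathbf z/\delta+\boldsymbol\phi_r(o'),\boldsymbol\psi_r(o''))$.*

### 4.3. Decoding

The unknown term $\mathbf z/\delta$ is large, but it is the same in all $R$ instances. Cancelling it costs $n$ equations, while the projections supply at least $Rk\ge2n$. Algorithm 1 uses the remaining equations to test labels. Let $\boldsymbol\xi(o)$ be the concatenation of $(\boldsymbol\phi_r(o'),\boldsymbol\psi_r(o''))$ over $r=1,\dots,R$.

**Algorithm 1** Procedure to obtain a list of labels from projections.

**Input:** Rational matrices $\mathbf P_1,\dots,\mathbf P_R$. **Output:** A list of labels.

1. If some $\mathcal A(\mathbf P_r)$ is empty, return the empty list.
2. Form $\mathcal U=\mathcal A(\mathbf P_1)\times\dots\times\mathcal A(\mathbf P_R)+\{((\mathbf y,\mathbf 0),\dots,(\mathbf y,\mathbf 0))\mid\mathbf y\in\mathbb R^n\}$.
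3. Compute the codimension $q$ of $\mathcal U$.
4. Return all labels $\tilde o$ with $\operatorname{dist}(\boldsymbol\xi(\tilde o),\mathcal U)^2\le q/2$.

**Lemma 4.5.** *Algorithm 1 always returns at most a $16/n$ fraction of all labels. If every $\mathbf P_r$ is successful for the $r$th instance, the list contains the true label. For entries of $N^{O(1)}$ bits, the algorithm has size $N^{O(1)}$ and depth $(\log N)^{O(1)}$.*

## 5. Theoretical Analysis

### 5.1. Settings

Let $\boldsymbol\Pi_{N,C}$ be the set of instances with $N$ variables, at most $CN$ constraints, and integer parameters of absolute value at most $N^2$. A *$d$-shallow generator* is a Boolean circuit of depth at most $(\log N)^d$ that maps each instance to an $N\times K$ integer matrix with entries of at most $N^d$ bits. Integer entries suffice because scaling $\mathbf P$ does not change its image.

Sums, products, comparisons, and the usual activation and normalization functions have polylogarithmic depth at polynomial bit precision. The definition therefore covers finite-precision networks of polynomial width with polylogarithmically many layers. These include both network models of Iwata & Sakaue (2025), graph neural networks, and transformers. The circuit may depend arbitrarily on the instance distribution, which allows unlimited data and perfect training. Randomized generators are covered by fixing their best random bits.

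### 5.2. Optimality of Random Projections

**Theorem 5.1.** *For every $\eta\in(0,1)$ there is $C$ such that the following holds. Let $K=K(N)\in\{1,\dots,N-1\}$ be arbitrary. Put $p_N=N^{-\eta/20}$ if $K\le N-N^\eta$, and $p_N=1-N^{-\eta}$ otherwise. The following statements are equivalent.*

*(a) There is $d$ such that, for all large $N$ and every distribution on the instances in $\boldsymbol\Pi_{N,C}$ with margin at least $N^{-\eta}\gamma$, some $d$-shallow generator attains $\rho>0$ with probability at least $p_N$.*

*(b) There is $d$ such that, for all large $N$ and every distribution on the packing LPs in $\boldsymbol\Pi_{N,C}$, some $d$-shallow generator attains $\rho\ge1-N^{-\eta}(1-K/N)$ with probability at least $p_N$.*

*(c) All rational LPs can be solved exactly by circuits of depth polylogarithmic in the input length.*

Since LP is P-complete, (c) says that every problem in P has circuits of polylogarithmic depth, or equivalently formulas of quasi-polynomial size. This is widely believed to be false.

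Assume that it is false, and let $K\le N-N^\eta$. At margin $N^{\eta}\gamma$, an untrained Gaussian matrix has expected ratio $1-o(1)$ on every instance in $\boldsymbol\Pi_{N,C}$. At margin $N^{-\eta}\gamma$, for each $d$ and infinitely many $N$, some distribution holds every $d$-shallow generator to an expected ratio below $N^{-\eta/20}$. More training data cannot help, because the bound applies to the best model in the class.

### 5.3. Removing One Dimension

Without restrictions on the margin and the coefficient sizes, the reduction is uniform and has polynomial size.

**Theorem 5.2.** *Each of the following tasks has an NC algorithm if and only if P = NC.*

*(a) Given an instance $\pi$ with $N\ge2$ variables, find $\mathbf P\in\mathbb Q^{N\times(N-1)}$ with $\rho(\mathbf P,\pi)>0$.*

*(b) Given a packing LP $\pi$ with $N\ge2$ variables, find $\mathbf P\in\mathbb Q^{N\times(N-1)}$ with $\rho(\mathbf P,\pi)=1$.*

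Task (a) asks only for one nontrivial homogeneous linear equation that is satisfied by some feasible point better than the origin.

## 6. Conclusion

We showed that, in the worst case over instance distributions, improving on random projections by a polynomial factor is equivalent to solving LPs in polylogarithmic depth. Unless P has such circuits, any guarantee of this strength for shallow generators must use more structure than the margin or nonnegativity of the instances.

The results concern depth, not total running time. The hard distributions come from a minimax argument, so they do not conflict with experiments on particular distributions. For $K>N-N^\eta$, we prove a failure probability of only $N^{-\eta}$. Raising it to a constant, and replacing the factor $N^\eta$ by a polylogarithmic one, remain open.

## A. Proofs

### A.1. Proof of Proposition 3.1

(a) Let $\mathbf H$ be the orthogonal projector onto $\operatorname{Im}\mathbf P$, and let $m=\min\{K,N-K\}$. Dasgupta & Gupta (2003, Lemma 2.2) consider the squared length of a unit vector projected onto a uniformly random $m$-dimensional subspace. They bound its lower tail ($\beta<1$) and upper tail ($\beta>1$) at $\beta m/N$ by $\exp(\frac m2(1-\beta+\ln\beta))$.

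Apply this to whichever of $\mathbf H$ and $\mathbf I-\mathbf H$ has rank $m$. For a unit vector $\mathbf u$ and $t\ge1$, we get $|\|\mathbf{Hu}\|^2-K/N|=O(t\sqrt m/N)$ with probability at least $1-2e^{-t}$. Polarization and $\sqrt m/K\le\sqrt2\gamma$ then give, for fixed $\mathbf a$ and $\mathbf x$,

$$\big|\mathbf a^\top(\tfrac NK\mathbf{Hx}-\mathbf x)\big|=O(t\gamma)\,\|\mathbf a\|\|\mathbf x\|\tag{4}$$

with probability at least $1-4e^{-t}$.

For $\varepsilon\in(0,1]$, let $\mathbf x=(1-\varepsilon)\mathbf x^*+\varepsilon\mathbf x^\circ$. By convexity, every point within $\varepsilon\mu\Delta$ of $\mathbf x$ is feasible and has value at least $(1-\varepsilon)\mathrm{OPT}$. Each of these $M+1$ inequalities, with normal vector $\mathbf a$, thus has slack at least $\varepsilon\mu\Delta\|\mathbf a\|$ at $\mathbf x$. Apply (4) to all of them with $t=\ln(4N(M+1))$. For a suitable $\varepsilon=O(t\gamma/\mu)$, the point $\frac NK\mathbf{Hx}\in\operatorname{Im}\mathbf P$ satisfies them all. If this $\varepsilon$ exceeds 1, the claim is trivial.

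(b) Setting the unselected coordinates of an optimal solution to zero preserves feasibility. It retains a $K/N$ fraction of the value in expectation. □

### A.2. Proof of Lemma 4.1

Let $\mathbf y^*\in\{0,1\}^S$ be the gate values. Arrange the gates as leaves of a balanced binary tree. For each node, with leaf set $I$, we compute a set of at most $T$ strings that contains $\mathbf y^*_I$. At a leaf, take $\{0,1\}$. At an internal node, start with the product $Z$ of the children's sets, so that $|Z|\le T^2$.

While $|Z|>T$, halve it as follows. For $\alpha\in\mathbb F_T$, define $H_\alpha(\mathbf y)=\sum_{j\in I}y_j\alpha^{j-1}$. Two distinct strings collide for at most $S-1$ values of $\alpha$. Hence some $\alpha$ satisfies

$$\sum_{o\in\mathbb F_T}|Z\cap H_\alpha^{-1}(o)|^2\le|Z|+\frac{(S-1)|Z|^2}T\le\frac{S|Z|^2}T.$$

Find such an $\alpha$ by trying all values in parallel. The map $H_\alpha$ is $\mathbb F_2$-linear, so appending $O(S\tau)$ gates gives a program with at most $S^2$ gates and label $H_\alpha(\mathbf y_I^*)$. Obtain a list $\mathcal L$ for this program, and keep the strings of $Z$ whose hash lies in $\mathcal L$. The true string survives. By Cauchy–Schwarz, at most $(|\mathcal L|S|Z|^2/T)^{1/2}\le|Z|/2$ strings survive.

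Each tree level needs at most $\tau$ halvings, and its nodes are processed in parallel. Hashing, counting, and compacting the sets take depth $(\tau\log S)^{O(1)}$ and size $(ST)^{O(1)}$. At the root, check all gates of all candidates in parallel. Only $\mathbf y^*$ passes. □

### A.3. Proof of Lemma 4.2

We first build systems that satisfy (2) and contain all gate values.

**Part (a).** Index the gates by strings in $\{0,1\}^m$, where $m=\lceil\log_2S'\rceil$. Let $J=S'(2m+1)$, and take a prime $p\in[10mJ,20mJ]$. Let $W(a,b,c)$ be the multilinear extension over $\mathbb F_p$ of the predicate "gate $a$ is a NAND gate with first input $b$ and second input $c$." Define $V_0=0$ and

$$V_t(a)=\sum_{b,c\in\{0,1\}^m}W(a,b,c)\big(1-V_{t-1}(b)V_{t-1}(c)\big).$$

Each $V_t$ is multilinear. By induction, it gives the correct values of the first $t$ gates.

Split each step into forming the summand and then summing out the $2m$ coordinates of $(b,c)$ one at a time. This yields polynomials $F_0=0,F_1,\dots,F_J$ on $\mathbb F_p^{3m}$, of total degree at most $5m$, with $F_J(a,b,c)=V_{S'}(a)$. For every $j\ge1$ and $y\in\mathbb F_p^{3m}$, there are explicit points $y',y''$ and an explicit function $h_{j,y}$ such that

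$$F_j(y)=h_{j,y}\big(F_{j-1}(y'),F_{j-1}(y'')\big).$$

Let $L_{j,y}(\lambda)=(1-\lambda)y'+\lambda y''$.

For each $(j,y)$, introduce a *value group* of variables $x[j,y,v]$, $v\in\mathbb F_p$. For $j\ge1$, also introduce a *line group* $\tilde x[j,y,f]$, indexed by the univariate polynomials $f$ of degree at most $5m$. Require each group to be nonnegative and to sum to one, and require $x[0,y,v]=0$ for $v\ne0$. For all $j\ge1$, $y$, $\lambda$, and $v$, impose

$$\sum_{f:f(\lambda)=v}\tilde x[j,y,f]=x[j-1,L_{j,y}(\lambda),v],\qquad\sum_{f:h_{j,y}(f(0),f(1))=v}\tilde x[j,y,f]=x[j,y,v].\tag{5}$$

Write each equation as two inequalities. The numbers of variables and rows are bounded by some $n_0=2^{O(\log^2S')}$, and the coefficients lie in $\{0,\pm1\}$. The indicators of the true values $F_j(y)$ and the true restrictions $F_{j-1}\circ L_{j,y}$ form a solution $\mathbf z$. The value of gate $a$ is $z[J,(a,0,0),1]$.

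Suppose that a vector violates each constraint by at most $\varepsilon$. Replace its negative entries by zero. This changes each entry by at most $\varepsilon$, and every equation now holds up to $\varepsilon'=(n_0+1)\varepsilon$. Let $e_j$ and $\tilde e_j$ be the largest total weight on wrong indices in a value group and in a line group of level $j$, respectively. Then $e_0\le p\varepsilon'$.

Sum the first equation of (5) over the wrong values $v$, and average over $\lambda$. A wrong polynomial agrees with the true one at no more than $5m$ points, so

$$(1-5m/p)\,\tilde e_j\le e_{j-1}+p\varepsilon'.$$

Summing the second equation over the wrong $v$ gives $e_j\le\tilde e_j+p\varepsilon'$. Since $(1-5m/p)^J\ge1/2$, all $e_j$ and $\tilde e_j$ are $O(Jp\varepsilon')$. Each group sums to one up to $\varepsilon'$, so its true entry is within $O(Jp\varepsilon')$ of one. Thus (2) holds with constant $O(Jpn_0)$. For large $C_0$, this constant and $n_0$ are at most $\sqrt n$.

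**Part (b).** Use one variable per gate, and set it to zero for a constant gate. If $a$ is the NAND of $b$ and $c$, impose

$$\max\{0,1-x_b,1-x_c\}\le x_a\le\min\{1,2-x_b-x_c\}.$$

Both bounds equal the NAND on Boolean inputs and are 2-Lipschitz. By induction, (2) holds with constant $2^{S'}$. There are at most $5S'\le n/2$ rows.

**Completion.** In both cases, add a variable for each block of $o''$ and each possible content $\sigma$ of that block. Bound it below by $0$ and by $1-\mathrm{ham}_\sigma$ of the block's coordinates. Bound it above by $x_j$ for each position with $\sigma_j=1$, and by $1-x_j$ for each position with $\sigma_j=0$. At the true bits, the largest lower bound and the smallest upper bound both equal the one-hot value.

This adds $O(B\tau\sqrt n)=o(n)$ variables and rows. It changes a stability constant $\kappa_0$ to at most $\tau\kappa_0+1$, which is at most $n$ in (a) and $4^n$ in (b). Finally, pad to $n$ variables with variables constrained to zero. Every coefficient can be computed separately in polylogarithmic depth, since this requires evaluating $W$ but not the program. □

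### A.4. Proof of Lemma 4.3

Let $E=\|\mathbf x-\bar{\mathbf x}\|_\infty$, and note that $\mathbf x^{o'}-\mathbf z=\mathbf x-\bar{\mathbf x}$. The rows of $\mathbf G$ and the Hamming terms are $\kappa$-Lipschitz in $\|\cdot\|_\infty$, and $\mathrm{ham}_{o'}(\mathbf z_{\rm lab})=0$.

If $\mathbf x\in Q_r(\varepsilon)$, then (3) with $\sigma=o'$ gives $\mathbf{Gx}^{o'}\le\mathbf g+(\varepsilon+E/(2\kappa))\mathbf 1$. By (2), $E\le\kappa\varepsilon+E/2$, so $E\le2\kappa\varepsilon$.

Conversely, let $E\le\varepsilon/(2\kappa)$ and $\varepsilon\le\delta$. For $\sigma=o'$, the left side of (3) is at most $\kappa E\le\varepsilon/2$, and the right side is at least $\varepsilon-E/(2\kappa)\ge\varepsilon/2$. For $\sigma\ne o'$, we have $\|\mathbf x^\sigma-\mathbf z\|_\infty\le3\delta$. The left side is then at most $3\kappa\delta\le3/\kappa^3$. The Hamming term is at least $1-3\kappa\delta\ge1/2$, so the right side is at least $1/(4\kappa^2)\ge3/\kappa^3$. □

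### A.5. Proof of Lemma 4.4

**Size.** System (3) has at most $48n^9=O(N)$ rows, and each $w_i$ needs at most $2^{B+1}$ rows. If $\kappa=n$, the constraint parameters have magnitude $O(n)$ and common denominator $2n^2/\delta\le4n^6\sqrt N$. The objective coefficients are integers of size at most $11n^2N$. After clearing denominators, all parameters are $O(N^{1.2})$, and hence at most $N^2$.

**Cone instance.** By Lemma 4.3, every $\mathbf x\in Q_r(\delta/\kappa^2)$ satisfies $\|\mathbf x-\bar{\mathbf x}\|_\infty\le2\delta/\kappa$. Hence $\|\mathbf x-\mathbf z\|_\infty\le2\delta$ and

$$|f_i^\pm(\mathbf x)-\psi_i|\le4\kappa\delta.\tag{6}$$

Let $\bar{\mathbf y}=(\bar{\mathbf x},\boldsymbol\psi_r(o''),\mathbf 0)$ and $\beta=\delta/(2\kappa^3)$. By Lemma 4.3 and (6), $\mathcal Q_r$ contains the cube of radius $\beta$ around $\bar{\mathbf y}$. The point $(1,\bar{\mathbf y})$ is therefore optimal, and its norm is at most $2\sqrt{N'}$.

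If $(t,\mathbf y)$ lies within distance $\beta/12$ of $(1/2,\bar{\mathbf y}/2)$, then $1/4\le t\le1$. Since $\|\bar{\mathbf y}\|_\infty\le2$, also $\|\mathbf y-t\bar{\mathbf y}\|_\infty\le\beta/4\le t\beta$. Such a point is feasible and has a positive value. By (1), the margin is at least

$$\frac{\delta}{48\kappa^3\sqrt{N'}}\ge\frac{\sqrt{\theta/N'}}{96\kappa^7}\ge\frac{\gamma}{96\kappa^7\sqrt{8n}}\ge\frac\gamma{\kappa^8}.$$

If $\mathbf P$ is successful, its image contains a feasible point with $t>0$. Dividing by $t$ gives a point of the image with $t=1$ and $(\mathbf x,\mathbf w,\mathbf v)\in\mathcal Q_r$. By (6), $|w_i-\psi_i|\le9\kappa\delta$. The squared distance in (b) is thus at most

$$n(2/\kappa)^2+N'(9\kappa\delta)^2\le4/\kappa+81k/\kappa^6\le k/8.$$

**Packing instance.** Consider the reference point with $\mathbf x=\bar{\mathbf x}$, $s=0$, $w_i=f_i^+(\bar{\mathbf x})$, and $\mathbf v=\mathbf 0$. It is nonnegative in the original variables, because $\bar x_j+1\in[0,3]$ and $|f_i^+(\bar{\mathbf x})-\psi_i|\le2\kappa\delta$. It is feasible by Lemma 4.3 with $\varepsilon=0$.

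Moving $2s$ to the left side of a constraint adds 2 to the coefficient of every $\hat x_j$. The other contribution to that coefficient has absolute value at most 2. So all coefficients are nonnegative. The right sides are nonnegative because the reference point is feasible. Hence the instance is a packing LP.

At any feasible point, Lemma 4.3 gives $\|\mathbf x-\bar{\mathbf x}\|_\infty\le4\kappa s$. Consequently

$$e_i:=f_i^+(\bar{\mathbf x})+10\kappa^2s-w_i\ge0.$$

The objective value falls short of the reference value by

$$11\kappa^2N's-\sum_i(10\kappa^2s-e_i)\ \ge\ \kappa^2N's+\sum_ie_i.$$

The reference point is therefore optimal, and $0<\mathrm{OPT}\le34\kappa^3N'$.

If $\mathbf P$ is successful, its image contains a feasible point with shortfall at most $(\theta/\kappa^8)\mathrm{OPT}\le34k/\kappa^5$. At this point,

$$s\le34\theta/\kappa^7\le68\delta/\kappa^3,\qquad\sum_ie_i\le34k/\kappa^5.$$

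Since $w_i\ge-2$, we have $e_i\le4$, and so $\sum_ie_i^2\le136k/\kappa^5$.

Multiply the point, in the original variables, by $3n/(3n-s)\le1+s$. The result lies in $\operatorname{Im}\mathbf P$ and satisfies $\sum_j\hat x_j=3n$. Each $\hat x_j$ with $j\ge1$ and each $\hat w_i$ is at most 4, so it changes by at most $4s$. The rescaled point thus has $\|\mathbf x-\bar{\mathbf x}\|_\infty=O(\delta/\kappa^2)$ and $|w_i-\psi_i|\le e_i+3\kappa\delta$. The squared distance in (b) is at most

$$O(n/\kappa^4)+2\sum_ie_i^2+18\kappa^2\delta^2N'=O(k/\kappa^3)\le k/8.\qquad\square$$

### A.6. Proof of Lemma 4.5

Assume that no $\mathcal A(\mathbf P_r)$ is empty; this holds whenever all $\mathbf P_r$ are successful. Then

$$q\ge Rk-n\ge Rk/2\ge n.$$

If all $\mathbf P_r$ are successful, concatenate the points from Lemma 4.4(b) and subtract $(\mathbf z/\delta,\mathbf 0)$ in every component. The result lies in $\mathcal U$, at squared distance at most $Rk/8\le q/4$ from $\boldsymbol\xi(o)$. So the true label is listed.

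To bound the list size, fix any $\mathcal U$ produced by the algorithm and any $\mathbf a\in\mathcal U$. Let $\mathbf H$ be the orthogonal projector onto its normal space, which has rank $q$. For a uniform label, the squared distance is $X=\|\mathbf H(\boldsymbol\xi-\mathbf a)\|^2$, and

$$X=q+\|\mathbf{Ha}\|^2+\sum_{i\ne j}H_{ij}\xi_i\xi_j-2\langle\mathbf{Ha},\boldsymbol\xi\rangle.$$

Four-wise independence gives $\mathbb EX=q+\|\mathbf{Ha}\|^2$ and

$$\operatorname{Var}X=2\sum_{i\ne j}H_{ij}^2+4\|\mathbf{Ha}\|^2\le4\,\mathbb EX.$$

By Chebyshev's inequality, $\Pr[X\le q/2]\le16/\mathbb EX\le16/n$.

Ranks, null spaces, and solutions of rational linear systems can be computed exactly in NC (Borodin et al., 1982; Mulmuley, 1987). These give $q$, $\mathbf a$, and $\mathbf H$. All $2^\tau=N^{O(1)}$ labels are then tested in parallel. □

### A.7. Proof of Theorem 5.1

If (c) holds, use a positive integer multiple of an optimal solution as the first column of $\mathbf P$, and set the other columns to zero. This gives $\rho=1$, so (a) and (b) hold.

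Now assume (a) or (b), and use cone or packing instances accordingly. For large $S$, let $N=2^{\lceil\log_2S\rceil^3}$, and let $n=\kappa$ be the largest power of two not exceeding $N^{\eta/10}$. The assumptions of Section 4 hold with $C_1=20/\eta$. Lemma 4.2(a) applies to all NAND programs with at most $S^2$ gates, because $\log n=\Theta(\log^3S)$.

By Lemma 4.4(a), the resulting instances lie in $\boldsymbol\Pi_{N,C}$ for a constant $C$ depending only on $\eta$. We also have

$$\gamma/n^8\ge N^{-\eta}\gamma,\qquad\theta/n^8\ge N^{-\eta}(1-K/N).$$

So the instances belong to the class in (a) or (b), and a projection meeting the requirement there is successful.

There are finitely many instances in the class and finitely many functions computed by $d$-shallow generators. By the minimax theorem, some distribution over these generators succeeds on each instance with probability at least $p_N$.

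A *batch* consists of $R$ independent draws from this distribution, with the $r$th draw applied to the $r$th instance. If $K\le N-N^\eta$, then $k\ge2n$ and $R=1$. Otherwise, all $R\le2n$ draws succeed with probability at least $1-2nN^{-\eta}\ge1/2$. In both cases, a whole batch succeeds on a given program with probability at least $N^{-\eta/20}$.

Draw $\lceil S^3N^{\eta/20}\rceil$ independent batches. For a given program, they all fail with probability at most $e^{-S^3}$. There are at most $2^{S^3}$ programs with at most $S^2$ gates and $\tau$ outputs. Hence some fixed choice of batches contains a successful batch for every program.

Hardwire this choice, run Algorithm 1 on each batch in parallel, and take the union of the lists. By Lemma 4.5, the union contains the true label. Its fraction of all labels is at most

$$2S^3N^{\eta/20}\cdot\frac{16}n\le64S^3N^{-\eta/20}\le\frac1{4S}.$$

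The procedure has depth $(\log N)^{O(1)}=(\log S)^{O(1)}$, and $\tau=O(\log^3S)$. Lemma 4.1 now evaluates all NAND programs in polylogarithmic depth. Every polynomial-time computable function therefore has circuits of polylogarithmic depth. This includes computing an optimal solution of an LP (Khachiyan, 1979), which proves (c). □

### A.8. Proof of Theorem 5.2

If P = NC, both tasks are solved by computing an optimal solution and using it as a column.

Conversely, suppose that either task has an NC algorithm. For large $S$, choose a power of two $n\in[S^3,2S^3)$, and put $N=n^{10}$, $K=N-1$, and $\kappa=4^n$. For a NAND program with at most $S^2$ gates, construct the $R$ cone or packing instances from Lemma 4.2(b). Their parameters have $O(n)$ bits.

The assumed algorithm is successful on every instance. By Lemma 4.5, Algorithm 1 returns a list that contains the true label and at most a $16/n\le1/(4S)$ fraction of all labels. Since $\tau=O(\log S)$, Lemma 4.1 evaluates programs with $S$ gates in polynomial size and polylogarithmic depth. All steps are deterministic and uniform, because the fields have polynomial size and can be constructed by parallel exhaustive search. Thus the circuit value problem is in NC, and P = NC. □
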